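\documentclass[journal]{IEEEtran}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\om}{{\boldsymbol\omega}}
\newcommand{\Om}{{\boldsymbol\Omega}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\allowdisplaybreaks

\title{Online Optimization with Noisy Measurements at the Minimax Rate using Constant Time and Logarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate-based optimizers become more expensive as they become more accurate. Bayesian optimization stores all $N$ measurements, and Fourier methods such as DONE store an expansion whose length $D$ has to grow with the accuracy. This paper shows that in fixed dimension neither cost is necessary. We give an online algorithm that uses $O(\log N)$ bits of memory and $O(1)$ operations per measurement. Its optimization error is at most a constant times $\sqrt{D/N}$ plus the error of the best $D$-term cosine expansion on a grid of frequencies, whatever the value of $D$. For every shift-invariant kernel with a radially non-increasing spectral density, we prove that no algorithm can do better by more than a factor that depends only on the dimension, even with unlimited resources. This determines the minimax error for all these kernels, including the Gaussian and Mat\'ern kernels, with no logarithmic gap. A variant of the same cost attains the minimax cumulative regret for every Mat\'ern kernel, again up to a constant factor. For these kernels the memory use is of the smallest order that the optimal error allows.
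\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} an objective function can only be accessed through noisy experiments, it is common to fit a surrogate to the measurements and to let the surrogate decide where to measure next. Bayesian optimization does this with a Gaussian process~\cite{jones,srinivas}. It makes good use of the data, but each iteration is more expensive than the previous one, which is an obstacle in long or real-time runs.

Bliek, Verstraete, Verhaegen and Wahls~\cite{bliek} analyzed the DONE algorithm, whose surrogate is a random Fourier expansion~\cite{rahimi} with $D$ terms. An update takes $O(D^2)$ operations, regardless of the number of measurements $N$. Their approximation theorem, however, needs $D$ to grow with the required accuracy, and it does not bound the optimization error. The question behind their work thus remains: how much accuracy is lost if the cost of an iteration is not allowed to grow?

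The accuracy that can be reached without such a restriction has been studied intensively, mostly for functions in the unit ball of a reproducing kernel Hilbert space (RKHS) in dimension $d$. For the Mat\'ern kernel of smoothness $\nu$, every algorithm has final error $\Omega(N^{-\nu/(2\nu+d)})$ and cumulative regret $\Omega(N^{(\nu+d)/(2\nu+d)})$~\cite{scarlett}. For the Gaussian kernel, the error is $\Omega(\sqrt{(\log N)^{d/2}/N})$~\cite{scarlett}, and on the sphere Iwazaki~\cite{iwazaki} raised the logarithmic factor to $(\log N/\log\log N)^d$. The algorithms in~\cite{vakili,salgia,li} match these bounds up to powers of $\log N$. Ma and Scarlett~\cite{ma} recently gave a lower bound for general kernels that is tight up to logarithmic factors, together with sharper upper bounds in special cases.

Cheaper algorithms with guarantees have been built from quadrature Fourier features~\cite{mutny}, inducing points~\cite{bkb,adabkb,sparse}, repeated measurements~\cite{mini} and local polynomials~\cite{liu,lee}. Their memory bounds grow like a power of $N$ for Mat\'ern kernels. Algorithms with very little memory are known for finitely many unrelated alternatives~\cite{liau,assadi,jin}. The closest result to ours is that of Zhu and Huang~\cite{zhuhuang}, who obtain nearly optimal regret for Lipschitz functions with $O(\log N)$ bits. These algorithms compare averages taken at single points. To exploit higher smoothness one has to combine measurements from different points, which is the reason for storing a surrogate in the first place.

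We show that no accuracy is lost, apart from a constant factor. Let $p$ be the spectral density of the kernel, that is, the density from which DONE draws its frequencies. Define
\begin{align}
\tau(m)^2&=\int_{\R^d}\min\{1,|\om|/m\}^{2m}\,p(\om)\,d\om,\label{eq:tau}\\
\varepsilon_N(p)&=\min_{m\in\mathbb N}\Big(\sqrt{m^d/N}+\tau(m)\Big).\label{eq:rate}
\end{align}
Our main result, Theorem~\ref{thm:main}, states that $\varepsilon_N(p)$ is the minimax error for every radially non-increasing $p$, and that it is attained with $O(1)$ registers of $O(\log N)$ bits and $O(1)$ operations per measurement. All constants depend only on $d$. For heavy-tailed $p$, including all Mat\'ern kernels, the minimax regret $N\varepsilon_N(p)$ is attained at constant cost as well, with constants that also depend on the tail.

The central step is to minimize a Fourier expansion globally without storing its weights. We hold one polynomial of fixed degree and move it through a tree of boxes. The corrections between levels are estimated as in multilevel Monte Carlo for parametric integrals~\cite{heinrich}. Only their last digits are stored, and the other digits are measured again when they are needed. This device is related to coding with side information~\cite{wyner} and to the use of rounding in space-bounded computation~\cite{saks}. Our outer loop follows the idea of~\cite{assadi,jin} that a challenger should face a test that is long only if it wins. The variant for regret uses barycentric spanners~\cite{awerbuch}, reweighted by estimated gaps as in~\cite{zhufoster}.

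The remainder of the paper has the following structure. Section~\ref{sec:fourier} shows how to minimize a Fourier expansion on one cell of the domain. Section~\ref{sec:alg} presents the online algorithm and its guarantees. Section~\ref{sec:hyp} chooses its hyper-parameter and proves optimality. Section~\ref{sec:ex} works out the standard kernels, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Fourier Expansions without Stored Weights}\label{sec:fourier}

\subsection{Measurements and Cost}

Let $\X=[-1,1]^d$ and let $f:\X\to[-1,1]$ be continuous, with minimum $f^*$. An algorithm takes up to $N\ge2$ measurements $y_n=f(\x_n)+\eta_n$ at adaptively chosen points and returns a point $\hat\x$. Conditionally on the past and on $\x_n$, the noise satisfies $\E e^{\theta\eta_n}\le e^{\theta^2/2}$ for all $\theta\in\R$. Other fixed bounds on $f$ and on the noise only change the constants. We call
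\begin{equation*}
\E f(\hat\x)-f^*\quad\text{and}\quad \E\sum_{n=1}^N\big(f(\x_n)-f^*\big)
\end{equation*}
the \emph{error} and the \emph{regret}. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d$ unless stated otherwise. A power of two may have a negative exponent.

\begin{definition}\label{def:cost}
An algorithm has \emph{constant cost} if its entire memory consists of $O(1)$ registers, each holding a binary fixed-point number of $O(\log N)$ bits, and if it never performs more than $O(1)$ operations without taking a measurement. An operation is an arithmetic operation, a comparison, a rounding, the evaluation of an elementary function such as the cosine to register precision, or the filling of a register with random bits.
\end{definition}

Our algorithms read a measurement by rounding it randomly, without bias, to one of the two nearest integers. From now on $y_n$ and $\eta_n$ include this rounding. By Hoeffding's lemma, $\E e^{\theta\eta_n}\le e^{\theta^2}$ conditionally on the past, so that $\E\eta_n^2\le2$ and $\E y_n^2\le3$. Let $S_n$ be the sum of $n$ consecutive noise terms, starting at any stopping time. The maximal inequality for the supermartingale $e^{\theta S_n-n\theta^2}$ gives, for $u,\delta>0$,
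\begin{align}
\Pr\Big(\max_{l\le n}\pm S_l\ge u\Big)&\le e^{-u^2/(4n)},\label{eq:max}\\
\Pr\big(\exists n:\ \delta S_n\ge1+n\delta^2\big)&\le e^{-1}.\label{eq:ville}
\end{align}
If some $|y_n|$ exceeds $N+1$, the algorithm gives up. This has probability at most $2Ne^{-N^2/4}$, which affects none of the bounds below, and we ignore it.

A computation of $n$ operations is made to fit Definition~\ref{def:cost} by taking $n$ \emph{idle} measurements at an arbitrary point while it runs. Idle measurements count towards the budget and the regret. The only non-trivial computation that we need is the following.

\begin{lemma}\label{lem:tarski}
Let $\Psi(\av,\z)$ be continuous in $\z\in[0,1]^n$, and let its graph be described by a fixed finite Boolean combination of polynomial inequalities with integer coefficients. Given $\av$ in registers and $b=O(\log N)$, a point within $2^{-b}$ of a global minimizer of $\Psi(\av,\cdot)$ in each coordinate can be found with $O(b)$ operations and $O(1)$ registers.
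\end{lemma}

\begin{proof}
The statement that a box contains a global minimizer is a first-order formula in $\av$ and the corners of the box. By the Tarski--Seidenberg theorem~\cite{bpr}, it is equivalent to a fixed Boolean combination of polynomial inequalities with integer coefficients. It can therefore be decided exactly with $O(1)$ operations. Bisect $b$ times along each coordinate, always keeping a half that contains a minimizer.
\end{proof}

\subsection{An Unbiased Estimate from a Single Measurement}

For an integer $1\le m\le N$, let $E_m(f)$ be the smallest uniform distance on $\X$ between $f$ and a polynomial $q$ of degree at most $m$ in each variable. We substitute $\x=\cos(\uu/m)$, coordinate by coordinate. This turns $q$ into a cosine expansion in $\uu$ with $D=(m+1)^d$ terms and frequencies in $[-1,1]^d$. Let $\x(\uu)\in\X$ denote $\cos(\uu/m)$ rounded to precision $N^{-3}$. We tile $[0,4m]^d$ by $(8m)^d$ cubes of side $1/2$, called \emph{cells}. Their images cover $\X$.

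We use the de la Vall\'ee Poussin kernel
\begin{equation*}
\kappa(\uu)=\prod_{l=1}^d\frac{\cos u_l-\cos 2u_l}{\pi u_l^2}
\end{equation*}
and a heavy-tailed perturbation $\bxi\in\mathbb Z^d$ with independent coordinates. To draw a coordinate, let $T$ be the least power of two with $T\ge4N^2$, draw $U$ uniformly from $\{1,\dots,T\}$, put $J=\lfloor T/U\rfloor$, and return $J$ or $1-J$ with equal probability. For $1\le j\le N$,
\begin{equation*}
\Pr(J=j)=\frac{\lfloor T/j\rfloor-\lfloor T/(j+1)\rfloor}{T}\ge\frac1{4j^2}.
\end{equation*}
Hence the probability $\varpi(\bxi)$ of drawing $\bxi$ can be computed with $O(1)$ operations, and $\varpi(\bxi)\ge c\prod_l(1+\xi_l^2)^{-1}$ on $\Xi=\{1-N,\dots,N\}^d$.

Given a cell $Q$, choose $\jj_Q\in\mathbb Z^d$ with $Q\subseteq\jj_Q+[0,1]^d$. Draw $\bxi$, take one measurement $y$ at $\x(\jj_Q+\bxi)$, and form the random function
\begin{equation}\label{eq:Y}
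Y(\uu)=\mathbf 1\{\bxi\in\Xi\}\,\frac{y\,\kappa(\uu-\jj_Q-\bxi)}{\varpi(\bxi)},\qquad\uu\in Q.
\end{equation}
In this section $\ell=2d+4$, and $\|Y\|$ is the largest absolute value on $Q$ of a partial derivative of $Y$ of order at most $\ell$.

\begin{theorem}\label{thm:unbiased}
Conditionally on the past, $\E\|Y\|^2\le C$, and the mean of $Y$ is a fixed smooth function $G_Q$. With $E'=E_m(f)+1/N$,
\begin{equation*}
|G_Q(\uu)-f(\x(\uu))|\le CE'\quad\text{for all }\uu\in Q,
\end{equation*}
and there is a cell $Q^*$ with $\min_{Q^*}G_{Q^*}\le f^*+CE'$.
\end{theorem}

\begin{proof}
The derivatives of $\kappa$ up to order $\ell$ are bounded by $C\prod_l(1+u_l^2)^{-1}$. Thus $\|Y\|\le C|y|$. The mean is
\begin{equation*}
G_Q(\uu)=\sum_{\jj\in\jj_Q+\Xi}f(\x(\jj))\,\kappa(\uu-\jj).
\end{equation*}
The Fourier transform of one factor of $\kappa$ is $(2-|\omega|)_+-(1-|\omega|)_+$. It equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Since $2\pi-1>2$, Poisson summation gives $\sum_{\jj}e^{i\om^T\jj}\kappa(\uu-\jj)=e^{i\om^T\uu}$ for $\om\in[-1,1]^d$. For the best approximation $q$ of $f$ we get
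\begin{equation}\label{eq:repro}
q(\cos(\uu/m))=\sum_{\jj\in\mathbb Z^d}q(\cos(\jj/m))\,\kappa(\uu-\jj).
\end{equation}
We have $|q|\le2$, so by Markov's inequality for polynomials the first partial derivatives of $q$ are at most $2m^2$ in absolute value. Consequently $|f(\x(\uu))-q(\cos(\uu/m))|\le CE'$ for all $\uu$. The terms of~\eqref{eq:repro} with $\jj\notin\jj_Q+\Xi$ contribute at most $C/N$ on $Q$, and $\sum_\jj|\kappa(\uu-\jj)|\le C$. Hence $|G_Q(\uu)-q(\cos(\uu/m))|\le CE'$ on $Q$. The first bound follows. For the second, take a cell containing a point $\uu$ for which $\cos(\uu/m)$ minimizes $f$.
\end{proof}

\subsection{Global Minimization on a Cell}

The average of $\delta^{-2}$ copies of~\eqref{eq:Y} approximates $G_Q$ to order $\delta$, but we cannot store it. Nor can we estimate $G_Q$ afresh at many trial points, because a single such estimate already takes about $\delta^{-2}$ measurements. The next theorem avoids both difficulties.

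\begin{theorem}\label{thm:cell}
There is a constant-cost routine that, given a cell $Q$ and a power of two $\delta\in[N^{-1/2},1]$, takes at most $C\delta^{-2}$ measurements and returns $\uu\in Q$ such that $G_Q(\uu)\le\min_QG_Q+\delta$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Write $G=G_Q$, and let $\gamma=c\delta$ be a power of two, with $c$ small.

\emph{The tree.} Let $R_i=2^{2^i}$. Level $i$ of the tree is the partition of $Q$ into boxes of side $1/R_i$, so level $0$ is $Q$ itself and level $i$ has at most $R_i^d$ boxes. The leaves are at the first level $I$ with $R_I^{-\ell}\le\gamma$. Then $R_I\le\max\{2,\gamma^{-2/\ell}\}$, so the tree has at most $C/\gamma$ boxes. Also $\sum_i1/R_i<1$.

For a box $B$ at level $i$, let $\uu_B$ be its lowest corner and $T_BY$ the Taylor polynomial of $Y$ at $\uu_B$ of total degree less than $\ell$. Let $B'$ be the parent of $B$ and $r_i=R_i^{-1/2}$ the side of $B'$. At the root we put $T_{B'}=0$ and $r_0=1$. Define linear functionals $\Delta_{B,\alpha}$ by
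\begin{equation*}
T_BY-T_{B'}Y=\sum_{|\alpha|<\ell}\Delta_{B,\alpha}(Y)\Big(\frac{\uu-\uu_B}{r_i}\Big)^{\alpha}.
\end{equation*}
Then $\alpha!\,\Delta_{B,\alpha}(Y)=r_i^{|\alpha|}\partial^\alpha(Y-T_{B'}Y)(\uu_B)$, and Taylor's theorem gives
\begin{equation}\label{eq:small}
|\Delta_{B,\alpha}(Y)|\le CR_i^{-\ell/2}\|Y\|.
\end{equation}
So not only the corrections but also their noise is small on small boxes.

\emph{The estimates.} Let $h_i=\gamma/R_i$ and $n_i=\lceil b\gamma^{-2}R_i^{-d-1}\rceil$, with a large constant $b$. An \emph{estimate for $B$} is the integer vector $\av=(a_\alpha)$ obtained by averaging $\Delta_{B,\alpha}(Y)/h_i$ over $n_i$ fresh copies of $Y$ and rounding to the nearest integer. The derivatives of $\kappa$ have closed forms, and they are only needed at multiples of $1/R_I$. Each copy is thus processed with $O(1)$ operations, and $O(\log N)$ bits keep the arithmetic error of the average below $1/4$.

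Call the estimate \emph{good} if $|a_\alpha-\Delta_{B,\alpha}(G)/h_i|\le1$ for all $\alpha$. The errors of the copies are martingale differences. By~\eqref{eq:small} and Chebyshev's inequality, an estimate fails to be good with probability at most
\begin{equation}\label{eq:fail}
\frac{CR_i^{-\ell}}{n_ih_i^2}\le\frac Cb R_i^{-\ell+d+3}=\frac CbR_i^{-d-1}.
\end{equation}

\emph{The routine.} We traverse the tree depth first. We hold the current box, a single polynomial $g$, initially zero, and a stack of digits in base five.
\begin{itemize}
\item On entering a box $B$ at level $i$, obtain an estimate $\av$ for $B$. Add $h_i\sum_\alpha a_\alpha((\uu-\uu_B)/r_i)^\alpha$ to $g$. Push the residues of $\av$ modulo $5$, and forget $\av$.
\item At a leaf, use Lemma~\ref{lem:tarski} to locate a minimizer of $g$ on the leaf to within $c\gamma$ times its side. Record the point and its value if the value is the lowest so far.
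\item On leaving $B$, obtain a new estimate $\av'$ for $B$ and pop the residues. Let $\av''$ be the unique integer vector with these residues and $\|\av''-\av'\|_\infty\le2$. Subtract from $g$ the polynomial that corresponds to $\av''$.
\end{itemize}
The recorded point is returned.

\emph{Correctness.} At most $2R_i^d$ estimates are made at level $i$. By~\eqref{eq:fail}, all estimates are good with probability at least $1/2$ if $b$ is large. Assume this. Two good estimates for one box differ by at most $2$ in each entry, so $\av''=\av$. Every addition to $g$ is therefore undone \emph{exactly}, and no error accumulates during the traversal. At a leaf $B$, the polynomial $g$ is the sum of the estimated corrections along the path to $B$, while the true corrections sum to $T_BG$. On $B$ this gives
\begin{equation*}
|g-G|\le C\sum_ih_i+|T_BG-G|\le C\gamma.
\end{equation*}
In particular $g$ is bounded on $B$. As its degree is fixed, the located point minimizes it on $B$ to within $C\gamma$. The returned point thus minimizes $G$ on $Q$ to within $C\gamma\le\delta$.

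\emph{Cost.} The estimates take $\sum_{i\le I}2R_i^dn_i\le C\gamma^{-2}$ measurements. The leaves take $O(\gamma^{-1}\log(1/\gamma))$ idle measurements. The coefficients of $g$ are dyadic rationals of $O(\log N)$ bits and are updated exactly, whether or not the estimates are good. The stack has $O(I+1)=O(\log N)$ digits and fits in one register. The parent, first child and next sibling of a box are computed from $\uu_B$ and $R_i$.
\end{proof}

Apart from the ability to evaluate derivatives, the proof uses only that the copies of $Y$ have a common mean and that $\E\|Y\|^2\le C$. It therefore also minimizes a general smooth, non-convex expected loss globally, to order $n^{-1/2}$, in one pass over $n$ samples with $O(\log n)$ bits.

\section{Online Optimization Algorithm}\label{sec:alg}

Theorem~\ref{thm:cell} may fail on half of the cells. Making it reliable on all of them would cost a logarithmic factor. We instead treat its output as a proposal, which is checked by measuring at the proposed point.

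\subsection{A Sequential Test}

The test receives a point $\z$, a level $w$, a power of two $\delta\le1$ and an integer $s_{\max}\ge16$. It measures repeatedly at $\z$. After $n$ measurements it sets $s=n\delta^2$ and
\begin{equation*}
Z_n=\delta\sum_{l=1}^n(y_l-w+\delta).
\end{equation*}
It \emph{rejects} as soon as $Z_n>2-s^{3/4}$. It \emph{accepts} if $s$ reaches $s_{\max}$ without a rejection. The curved boundary makes rejections cheap even for borderline points.

\begin{lemma}\label{lem:test}
Let $n_{\z}$ be the length of the test.
\begin{enumerate}
\item[(a)] If $f(\z)\le w-3\delta$, the test accepts with probability at least $1/2$.
\item[(b)] If $f(\z)\ge w+u$ with $u\ge0$, it accepts with probability at most $\exp(-s_{\max}(1+u/\delta)/4)$.
\item[(c)] For every $\z$, we have $\E[n_\z\mathbf 1\{\text{reject}\}]\le C\delta^{-2}$, where $C$ does not depend on $s_{\max}$.
\end{enumerate}
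\end{lemma}

\begin{proof}
Write $Z_n=\mu s+M_n$, with $\mu=(f(\z)-w+\delta)/\delta$ and $M_n=\delta S_n$.

(a) Here $\mu\le-2$. A rejection needs $M_n>2+2s-s^{3/4}\ge1+s$. Apply~\eqref{eq:ville}.

(b) Here $\mu\ge1+u/\delta$. Acceptance needs $M_n\le-\mu s$ at $s=s_{\max}$. By~\eqref{eq:max}, this has probability at most $e^{-\mu^2s_{\max}/4}$.

(c) Let $s'=16^j$ with $j\ge1$. By~\eqref{eq:max}, outside an event of probability $2e^{-c4^j}$ we have $|M_n|\le s'^{3/4}/8$ as long as $s\le256s'$. Suppose that this holds and that the test continues past $s'$. As $2\le s'^{3/4}/4$, we then have $\mu\le-\frac58s'^{-1/4}$. For $16s'<s\le256s'$ we have $s^{3/4}\le\frac12s\,s'^{-1/4}$, and hence
\begin{equation*}
Z_n+s^{3/4}\le-\tfrac18s\,s'^{-1/4}+\tfrac18s'^{3/4}<0.
\end{equation*}
A rejection with $s\in(16^{j+1},16^{j+2}]$ therefore has probability at most $2e^{-c4^j}$. The claim follows with $C=256+\sum_{j\ge1}2\cdot16^{j+2}e^{-c4^j}$.
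\end{proof}

\subsection{Sweep Algorithm}

The outer loop will be used with two different proposal routines, so we list the properties that it needs.

\begin{definition}\label{def:prop}
Suppose that there are $K$ cells, and let $\delta_*\le1/4$ be a power of two. A \emph{proposal routine} with benchmark $f^\circ\ge f^*$ and constant $C_0\ge2$ receives a cell, a level $w\in[-2,1]$ and a power of two $\delta\in[\delta_*,1/4]$. It returns a point $\z\in\X$ and has the following properties.
\begin{enumerate}
\item[(P1)] It has constant cost and takes at most $C_0\delta^{-2}$ measurements.
\item[(P2)] There is a cell $Q^*$ on which, whenever $w\ge f^\circ+4\delta$, the output satisfies $f(\z)\le w-3\delta$ with conditional probability at least $1/2$.
\end{enumerate}
The routine is \emph{frugal} if it stops as soon as the sum of $y_n-w$ over its measurements exceeds $C_0/\delta$.
\end{definition}

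The algorithm knows neither $f^\circ$ nor $Q^*$. It keeps an incumbent $\hat\x$ and a value $v$ that serves as an upper estimate of $f(\hat\x)$. At resolution $\delta$ it makes five attempts to lower $v$ by $\delta$. An attempt consists of sweeps over the cells, and a sweep repeats the following steps.

\medskip
\textbf{Step 1: Propose a point}

Call the proposal routine on the next cell with level $w=v-\delta$.

\medskip
\textbf{Step 2: Test the point}

Run the sequential test at the proposed point. If it rejects, everything about this cell is forgotten.

\medskip
\textbf{Step 3: Update the incumbent}

If the test accepts, the point becomes the incumbent, $v$ becomes $w$, and the attempt ends.

\medskip
Mistakes at coarse resolutions are more harmful, but sweeps at these resolutions are cheap. They are therefore repeated more often, as controlled by the number $t$ in Algorithm~\ref{alg:sweep}.

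\begin{algorithm}
\caption{Sweep algorithm}\label{alg:sweep}
\begin{algorithmic}[1]
\State $\hat\x=\mathbf 0$, $v=1$
\For{$\delta=1/4,1/8,\dots,\delta_*$}
\State $t=1+\log_2(\delta/\delta_*)$
\For{attempt $=1,\dots,5$}
\State $w=v-\delta$
\For{sweep $=1,\dots,11t$}
\For{each cell $Q$}
\State $\z=\operatorname{Propose}(Q,w,\delta)$
\If{$\operatorname{Test}(\z,w,\delta,16tK)$ accepts}
\State $\hat\x=\z$, $v=w$, end the attempt
\EndIf
\EndFor
\EndFor
\EndFor
\EndFor
\State \textbf{return} $\hat\x$
\Statex A sweep is cut off after $C_1tK\delta^{-2}$ measurements.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
There are constants $C_1,C_2,C\ge1$, depending only on $C_0$, for which the following holds. If $C_2K\delta_*^{-2}\le N$, then Algorithm~\ref{alg:sweep} has constant cost, takes at most $N$ measurements, and satisfies
\begin{equation*}
\E f(\hat\x)\le f^\circ+C\delta_*.
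\end{equation*}
If, in addition, the routine is frugal, $f^\circ=f^*$, and all remaining measurements are taken at $\hat\x$, then the regret is at most $CN\delta_*$.
\end{theorem}

The proof is given in Appendix~\ref{app:sweep}.

\subsection{Error and Regret}

\begin{theorem}\label{thm:error}
For all $m$ and $N$ there is a constant-cost algorithm whose error, for every continuous $f:\X\to[-1,1]$, is at most
\begin{equation*}
C\Big(\sqrt{m^d/N}+E_m(f)\Big).
\end{equation*}
The constant $C$ and the constants in the cost depend only on $d$.
\end{theorem}

\begin{proof}
Let $K=(8m)^d$, and propose $\z=\x(\uu)$ with $\uu$ from Theorem~\ref{thm:cell}. By Theorem~\ref{thm:unbiased}, this is a proposal routine with $f^\circ=f^*+C(E_m(f)+1/N)$. Let $\delta_*$ be the least power of two with $C_2K\delta_*^{-2}\le N$. If $\delta_*>1/4$, the claim is trivial because the error never exceeds $2$. Otherwise $m\le N$ and $\delta_*\ge N^{-1/2}$, and Theorem~\ref{thm:sweep} applies.
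\end{proof}

Thus the cost depends neither on the number of basis functions nor, apart from the register length, on the number of measurements.

The routine of Theorem~\ref{thm:cell} measures all around a cell, including places where $f$ is large. A small regret needs a different routine, which concentrates its measurements where the surrogate is low.

\begin{theorem}\label{thm:regret}
Fix $\ell\in\mathbb N$. Let $m$ be a power of two, let $E\ge0$ be given, and divide $\X$ into $m^d$ equal closed cubes. Suppose that on some cube that contains a global minimizer, $f$ is uniformly within $E$ of a polynomial of total degree less than $\ell$. Then a constant-cost algorithm has regret at most
\begin{equation*}
C\Big(\sqrt{m^dN}+NE\Big).
\end{equation*}
All constants depend only on $d$ and $\ell$.
\end{theorem}

The proof is given in Appendix~\ref{app:regret}. No smoothness is required on the other cubes.

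\section{Choice of Hyper-parameters}\label{sec:hyp}

The only hyper-parameter in Theorem~\ref{thm:error} is the degree $m$. We first choose it for a known kernel, then for an unknown one, and finally show that the registers cannot be shortened.

\subsection{Degree of the Expansion}

Let $p$ be a probability density on $\R^d$ and let $\Om$ be a random vector with density $p$. Let $\F_p$ be the set of real functions
\begin{equation*}
f(\x)=\int a(\om)e^{i\om^T\x}p(\om)\,d\om\quad\text{with}\quad\int|a|^2p\,d\om\le1.
\end{equation*}
These satisfy $|f|\le1$. For symmetric $p$, the set $\F_p$ is the unit ball of the RKHS of the kernel $k(\x)=\E\cos(\Om^T\x)$. Up to scaling, it contains the functions with $|\hat f|\le Cp$ that are considered in~\cite[Thm.~4]{bliek}. Recall $\tau$ and $\varepsilon_N$ from~\eqref{eq:tau} and~\eqref{eq:rate}. The sequence $\tau(m)$ is positive and non-increasing, and it tends to zero.

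\begin{theorem}\label{thm:main}
Let $p$ be a probability density on $\R^d$.
\begin{enumerate}
\item[(a)] A constant-cost algorithm has error at most $C\varepsilon_N(p)$ for all $f\in\F_p$.
\item[(b)] If $\Pr(|\Om|>r)\le A\Pr(|\Om|>2r)$ for all $r>0$, then a constant-cost algorithm has regret at most $CN\varepsilon_N(p)$ for all $f\in\F_p$.
\item[(c)] Suppose that $p(\om)$ is a non-increasing function of $|\om|$, that the noise is standard normal, and that $N\ge N_0(p)$. Then every algorithm, with unlimited time and memory and unrounded measurements, has error at least $c\varepsilon_N(p)$ for some $f\in\F_p$, and regret at least $cN\varepsilon_N(p)$ for some $f\in\F_p$.
\end{enumerate}
The constants $C$ and $c$ and those in the cost depend only on $d$ in (a) and (c), and only on $d$ and $A$ in (b).
\end{theorem}

\begin{proof}
Let $m$ attain the minimum in~\eqref{eq:rate}.

(a) Put $M=\lceil e\sqrt d\,\rceil m$. In the integral for $f$, replace $e^{i\om^T\x}$ by zero if $|\om|>m$, and by its Taylor polynomial of degree $M-1$ otherwise. In the second case the error on $\X$ is at most
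\begin{equation*}
\frac{(\sqrt d\,|\om|)^M}{M!}\le\Big(\frac{e\sqrt d\,|\om|}{M}\Big)^M\le\Big(\frac{|\om|}m\Big)^m.
\end{equation*}
Taking real parts and using the Cauchy--Schwarz inequality gives $E_M(f)\le\tau(m)$. Apply Theorem~\ref{thm:error} with degree $M$.

(b) Round $m$ up to a power of two and choose $\ell$ with $4^\ell\ge2A$. Argue in the same way with Taylor polynomials of degree $\ell-1$ at the center of a cube of side $2/m$. The squared approximation error on the cube is at most
\begin{align*}
d^\ell\,\E\min\{1,|\Om|/m\}^{2\ell}
&\le d^\ell\sum_{j\ge0}4^{-\ell j}\Pr\big(|\Om|>2^{-j-1}m\big)\\
&\le2Ad^\ell\Pr(|\Om|>m)\le C\tau(m)^2.
\end{align*}
Apply Theorem~\ref{thm:regret}.

Part (c) is proved in Appendix~\ref{app:lower}.
\end{proof}

\subsection{Unknown Kernel}

The kernel enters part (a) only through $m$. If a target accuracy $\varepsilon$ is given, one can take $m=\lfloor(N\varepsilon^2)^{1/d}\rfloor$ in the proof. For every $p$ with $\varepsilon_N(p)\le\varepsilon$, this is at least the minimizer in~\eqref{eq:rate}, so $\tau(m)\le\varepsilon$. A single algorithm thus has error at most $C\varepsilon$ for all kernels for which this accuracy is attainable. With no prior information at all, a logarithmic factor in the budget is enough.

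\begin{theorem}
There is a constant-cost algorithm that receives only $N$ and whose error, for every continuous $f:\X\to[-1,1]$, is at most
\begin{equation*}
C\min_{m\in\mathbb N}\Big(\sqrt{m^d\log N/N}+E_m(f)\Big).
\end{equation*}
\end{theorem}

\begin{proof}
Let $n=\lfloor N/(2+2\log_2N)\rfloor$. We may assume $n\ge2$. For each power of two $m\in[1,N^{1/d}]$ in turn, run Theorem~\ref{thm:error} with budget $n$ to get a point $\z_m$, and average $n$ new measurements there to get $f(\z_m)+\zeta_m$. Keep the point that minimizes this average plus $\pi_m=\sqrt{m^d/n}$. For every $m$ in the list,
\begin{equation*}
f(\hat\x)\le f(\z_m)+|\zeta_m|+\pi_m+\sum_{m'}(|\zeta_{m'}|-\pi_{m'})_+.
\end{equation*}
We have $\E\zeta_m^2\le2/n$ and $(|\zeta|-\pi)_+\le\zeta^2/(4\pi)$, so the last sum has mean at most $C/\sqrt n$. Any integer $m\le N^{1/d}/2$ can be rounded up to a member of the list, and for larger $m$ the bound is trivial.
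\end{proof}

\subsection{Lower Bound on the Memory}

\begin{theorem}\label{thm:memory}
Let $p$ be radially non-increasing. Suppose that an algorithm has error at most $\varepsilon$ on $\F_p$, and that the distribution of its output is determined by a final memory state of $S$ bits. Then $S\ge\frac d2\log_2(1/\varepsilon)-C$, where $C$ depends on $p$.
\end{theorem}

\begin{proof}
The functions $-k(\cdot-\z)$ with $\z\in\X$ lie in $\F_p$. Since $p$ is bounded below near the origin, $1-k(\x)\ge c|\x|^2$ on $[-2,2]^d$. On input $-k(\cdot-\z)$, the output therefore lies in the ball of radius $\sqrt{2\varepsilon/c}$ around $\z$ with probability at least $1/2$. Some state must give this ball probability at least $1/2$. One state can do so for at most two disjoint balls, and there are at least $c'\varepsilon^{-d/2}$ disjoint balls.
\end{proof}

Whenever $\varepsilon_N(p)$ decays like a power of $N$, order $\log N$ bits are thus both necessary and sufficient for the minimax error.

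\section{Examples}\label{sec:ex}

The three densities below are radially non-increasing, so Theorem~\ref{thm:main}(a) and (c) apply. The constants in this section depend on the kernel. Table~\ref{tab:rates} collects the results.

\subsection{Mat\'ern Kernels}

Here $p(\om)\propto(1+|\om|^2/\sigma^2)^{-\nu-d/2}$ and $\Pr(|\Om|>r)\asymp(1+r)^{-2\nu}$. For $m\ge\nu+1$,
\begin{equation*}
\Pr(|\Om|>m)\le\tau(m)^2\le\E\min\{1,|\Om|/m\}^{2\nu+2},
\end{equation*}
so $\tau(m)\asymp m^{-\nu}$. The best degree is $m\asymp N^{1/(2\nu+d)}$. Part (b) applies as well. Both lower bounds of~\cite{scarlett} are therefore attained up to a constant factor, for every $\nu>0$, by algorithms that store $O(1)$ numbers.

\subsection{Gaussian Kernel}

A normal density $p$ is the default choice in~\cite{bliek}. We have
\begin{equation*}
m^{-2m}\Pr(|\Om|>1)\le\tau(m)^2\le m^{-2m}\,\E|\Om|^{2m}\le(C/m)^m.
\end{equation*}
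Hence $\log(1/\tau(m))\asymp m\log m$ for large $m$, and the best degree is $m\asymp\log N/\log\log N$. The resulting minimax error on the cube has the order of the lower bound that was found for the sphere in~\cite{iwazaki}.

Part (b) does not apply to this kernel. Theorem~\ref{thm:regret} with $E=Cm^{-\ell}$ still gives regret $O(N^{(\ell+d)/(2\ell+d)})$ for every fixed $\ell$.

\subsection{Rational Quadratic Kernels}

For $k(\x)=(1+\sigma^2|\x|^2)^{-\beta}$, the spectral tail is exponential: $-\log\Pr(|\Om|>r)\asymp r$ for large $r$. From
\begin{equation*}
\Pr(|\Om|>m)\le\tau(m)^2\le4^{-m}+\Pr(|\Om|>m/2)
\end{equation*}
we get $\log(1/\tau(m))\asymp m$, so $m\asymp\log N$. The regret bound is the same as for the Gaussian kernel.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.7}
\caption{Orders attained at constant cost. All errors and the Mat\'ern regret are minimax. The number $\alpha>0$ is arbitrary but fixed.}
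\label{tab:rates}
\centering
\begin{tabular}{|c|c|c|}
\hline
Kernel & Error & Regret\\
\hline
Mat\'ern & $N^{-\nu/(2\nu+d)}$ & $N^{(\nu+d)/(2\nu+d)}$\\
\hline
Gaussian & $N^{-1/2}\big(\frac{\log N}{\log\log N}\big)^{d/2}$ & $N^{1/2+\alpha}$\\
\hline
Rational quadratic & $N^{-1/2}(\log N)^{d/2}$ & $N^{1/2+\alpha}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

We have shown that an optimizer with a fixed cost per measurement can be as accurate as any other, up to a constant factor. For every kernel with a radially non-increasing spectral density, the minimax error is given by~\eqref{eq:rate}, and a fixed number of registers is enough to reach it. For Mat\'ern kernels the same is true of the cumulative regret.

The results concern rates at a fixed dimension and noise level. The constants grow at least exponentially with $d$ and we have run no experiments, so we do not claim a practical replacement for DONE. Two questions remain open. For the Gaussian kernel, our regret at constant cost exceeds the optimum by an arbitrarily small power of $N$. For densities that are not radially non-increasing, Theorem~\ref{thm:main}(a) still holds, but we do not know whether the minimax error can be reached at constant cost.

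\appendices

\section{Analysis of the sweep algorithm}\label{app:sweep}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Note that $\delta=2^{t-1}\delta_*$. The value $v$ decreases by at most $5\sum\delta\le5/2$, so every level $w$ lies in $[-2,1]$.

\emph{Cost.} Resolution $\delta$ takes at most $n_\delta=55C_1t^2K\delta^{-2}$ measurements, and $\sum_\delta n_\delta\le C_2K\delta_*^{-2}$. Besides the memory of the proposal routine, we store two points and $O(1)$ counters and sums. Every test takes at least one measurement, so the bookkeeping has constant cost.

\emph{One sweep.} Consider a sweep without the cut-off. It makes at most $K$ proposals and $K$ tests, and at most one test accepts. By (P1) and Lemma~\ref{lem:test}(c), its expected length is at most
\begin{equation*}
(C_0+C)K\delta^{-2}+16tK\delta^{-2}.
\end{equation*}
For large $C_1$, Markov's inequality shows that the cut-off is reached with probability at most $1/8$.

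Suppose now that $v\ge f^\circ+5\delta$, so that $w\ge f^\circ+4\delta$. The uncut sweep either accepts a point before $Q^*$ or reaches $Q^*$. In the second case it accepts there with probability at least $1/4$, by (P2) and Lemma~\ref{lem:test}(a). The actual sweep thus accepts a point with conditional probability at least $1/8$.

\emph{The value $v$.} Say that an attempt \emph{misses} if it starts with $v\ge f^\circ+5\delta$ and accepts no point. This has probability at most $(7/8)^{11t}\le4^{-t}$. If resolution $\delta$ starts with $v\le f^\circ+10\delta$ and no attempt misses, it ends with $v\le f^\circ+5\delta$. This is the starting condition for the next resolution, and it holds initially because $f^\circ\ge-1$. If the first miss occurs at resolution $\delta'$, then $v\le f^\circ+10\delta'$ from then on, since $v$ never increases. Let $v_\delta$ be the value at the start of resolution $\delta$, and let $v_{\delta_*/2}$ be the final value. Then
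\begin{equation}\label{eq:v}
\E(v_\delta-f^\circ)_+\le10\delta+\sum_{t\ge1}10\cdot2^{t-1}\delta_*\cdot5\cdot4^{-t}\le C\delta.
\end{equation}

\emph{The incumbent.} Let $\zeta$ be the largest value of $(f(\z)-w)_+$ over all accepted tests, or zero if there are none. Then $f(\hat\x)\le v+\zeta$ at all times. There are at most $55tK$ tests at resolution $\delta$. Lemma~\ref{lem:test}(b) and a union bound give
\begin{align*}
\E\zeta&\le\sum_\delta55tK\int_0^\infty e^{-4tK(1+u/\delta)}\,du\\
&\le14\sum_\delta\delta e^{-4t}\le C\delta_*.
\end{align*}
Together with~\eqref{eq:v}, this proves the first claim.

\emph{Regret.} By optional stopping, $f(\x_n)$ may be replaced by $y_n$ in the expected regret of the search. Let $w_n$ be the level in force at time $n$, and split
\begin{equation*}
y_n-f^*=(y_n-w_n)+(w_n-f^*).
\end{equation*}
By~\eqref{eq:v}, the second terms at resolution $\delta$ contribute at most $C\delta n_\delta$ in expectation.

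For the first terms, consider one call of the proposal routine or of the test, whether or not it is cut off. Before its last measurement, the sum of $y_n-w$ is at most $C_0/\delta$, by frugality or by the rejection rule. The last measurement adds at most $|y_n|+2\le3/\delta+\delta y_n^2$. There are at most $110tK$ calls at resolution $\delta$, and the sum of $y_n^2$ over this resolution has mean at most $3n_\delta$. The first terms therefore contribute at most $CtK/\delta+3\delta n_\delta$.

The regret of the search is thus at most $\sum_\delta Ct^2K/\delta\le CK/\delta_*\le CN\delta_*$. The remaining measurements add at most $N(\E f(\hat\x)-f^*)\le CN\delta_*$.
\end{proof}

\section{A frugal proposal routine}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Constants may depend on $d$ and $\ell$. The cells are now the $K=m^d$ cubes, each rescaled to $[0,1]^d$. Let $\phi$ be the vector of the $L$ monomials of total degree less than $\ell$. We construct a frugal proposal routine with $f^\circ=f^*$ for all $\delta\ge192LE$. The theorem then follows from Theorem~\ref{thm:sweep}, with $\delta_*$ the least power of two such that $\delta_*\ge192LE$ and $C_2K\delta_*^{-2}\le N$. If this $\delta_*$ exceeds $1/4$, the trivial bound $2N$ suffices.

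\emph{The routine.} Put $\theta=w-4\delta$ and start with the polynomial $g=0$. For $\rho=4,2,\dots,\delta/4$, let $s=\log_2(8\rho/\delta)$ and
\begin{equation*}
\hat W=\rho+(g-\theta)_+,
\end{equation*}
and perform the following phase.
\begin{enumerate}
\item Find nodes $\z_1,\dots,\z_L$ in the cell at which
\begin{equation*}
\Psi=\frac{|\det[\phi(\z_1)\cdots\phi(\z_L)]|}{\hat W(\z_1)\cdots\hat W(\z_L)}
\end{equation*}
is at least half of its maximum.
\item Average $\lceil bs/\hat W(\z_i)^2\rceil$ measurements at each $\z_i$, where $b$ is a large constant.
\item Replace $g$ by the polynomial that interpolates these averages, computed with uniform error at most $\rho/8$.
\end{enumerate}
Finally, return a point $\z$ with $g(\z)\le\min g+\delta/8$. The routine quits with an arbitrary point if a coefficient of $g$ exceeds a large constant, or if the sum of $y_n-w$ exceeds $C_0/\delta$.

\emph{Property (P1).} The coefficients of $g$ are bounded, so $\rho\le\hat W\le C$. Hence $\max\Psi\ge c$, and $\Psi$ has Lipschitz constant at most $C\rho^{-L-1}$. Lemma~\ref{lem:tarski}, applied to $-\Psi$, finds the nodes with $O(\log(1/\delta))$ operations. It finds $\z$ in the same way. The determinant at the nodes is at least $c\rho^L$ in absolute value, so the interpolation can be done by Cramer's rule with $O(\log N)$ bits. There are $O(\log^2(1/\delta))$ idle measurements and at most $\sum_\rho L(bs\rho^{-2}+1)\le C\delta^{-2}$ others.

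\emph{Property (P2).} Let $Q^*$ be the cube in the hypothesis, $\x^*$ the minimizer in it, and $q$ the polynomial. We first ignore the two quitting rules. Put $W_\rho=\rho+(q-\theta)_+$, and consider the invariant
\begin{equation}\label{eq:inv}
|g-q|\le W_\rho/2\quad\text{on }Q^*.
\end{equation}
It holds initially, because $|q|\le2$ and $\rho=4$. It implies that $W_\rho/2\le\hat W\le3W_\rho/2$ and that $g$ has bounded coefficients.

Assume~\eqref{eq:inv} at the start of a phase. By~\eqref{eq:max}, for large $b$ and outside an event of probability $8^{-s}$, each average is within $\hat W(\z_i)/(48L)$ of $f(\z_i)$. Since $E\le\rho/(48L)$, it is then within $\hat W(\z_i)/(24L)$ of $q(\z_i)$. Let $\lambda_i$ be the Lagrange polynomials of the nodes. Replacing $\z_i$ by $\x$ multiplies $\Psi$ by $|\lambda_i(\x)|\hat W(\z_i)/\hat W(\x)$, so this quantity is at most $2$. The new polynomial therefore satisfies
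\begin{equation*}
|g-q|\le\hat W/12+\rho/8\le W_\rho/4\le W_{\rho/2}/2.
\end{equation*}
With probability at least $1-\sum_{s\ge1}8^{-s}=6/7$, the invariant thus holds throughout, and at the end it holds with $\rho=\delta/8$.

On this event the first quitting rule is not triggered. Moreover, $(f(\z_i)-w)_+\le\min\{3,2\hat W(\z_i)\}$ at every node. The sum of $(f(\x_n)-w)_+$ over all measurements, idle ones included, is therefore at most
\begin{equation*}
C\sum_\rho s/\rho+C\log^2(1/\delta)\le C/\delta.
\end{equation*}
By~\eqref{eq:max}, the partial sums of the at most $C\delta^{-2}$ noise terms stay below $C'/\delta$ with probability at least $3/4$. For large $C_0$, the invariant holds throughout and the routine does not quit with probability at least $6/7-1/4>1/2$.

Assume this, let $w\ge f^*+4\delta$, and put $\rho=\delta/8$. Then $q(\x^*)\le\theta+\rho$, and~\eqref{eq:inv} gives $g(\x^*)\le\theta+2\rho$. Hence $g(\z)\le\theta+3\rho$ and $W_\rho(\z)\le2\hat W(\z)\le8\rho$. It follows that $q(\z)\le\theta+7\rho$ and $f(\z)\le\theta+8\rho=w-3\delta$.
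\end{proof}

\section{Lower bound for general spectral densities}\label{app:lower}

As in~\cite{scarlett}, we hide a narrow bump at one of many places. The new point is a bump of the right height for every $p$. For light-tailed $p$, it has to be much narrower on $\X$ than its frequencies would suggest.

\begin{lemma}\label{lem:bump}
Let $p$ be radially non-increasing, $m\in\mathbb N$ and $M=6dm$. There is a function $\psi$ with $c\,\tau(M)\psi\in\F_p$, $\psi(\mathbf 0)=1$, and
\begin{equation}\label{eq:decay}
|\psi(\x)|\le C\prod_{l=1}^d(1+m|x_l|)^{-1}\quad\text{on }[-2,2]^d.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_r$ be the uniform density on the ball of radius $r$. Since $p$ is radially non-increasing, $p=\int u_r\,\mu(dr)$ almost everywhere, for a probability measure $\mu$ on $(0,\infty)$. Put $\lambda_r=\min\{1,r/M\}^M$. Then
\begin{equation*}
\Lambda=\int\lambda_r^2\,\mu(dr)\ge\tau(M)^2.
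\end{equation*}
For each $r$ we construct $\psi_r(\x)=\prod_l\chi_r(x_l)$, where $\chi_r\in L^2(\R)$ has spectrum in $[-r/\sqrt d,r/\sqrt d]$, $\chi_r(0)=1$, and $|\chi_r(x)|\le C/(1+m|x|)$ for $|x|\le2$. We also require
\begin{equation}\label{eq:norm}
r^d\|\psi_r\|_{L^2}^2\le C\lambda_r^{-2}.
\end{equation}
Write $\sinc x=\sin(x)/x$. For $r\ge m$, the function $\chi_r(x)=\sinc(rx/\sqrt d)$ has all these properties.

For $r<m$, let $n=2m+1$ and $\beta=r/(n\sqrt d)<1/2$. The function $P(t)=\sin(n\arcsin t)/(nt)$ is, up to sign, the Chebyshev polynomial of degree $n$ divided by $nt$. It is a polynomial of degree $n-1$ with $P(0)=1$. It satisfies $|P(t)|\le\min\{1,1/(n|t|)\}$ for $|t|\le1$, and $|P(t)|\le(2|t|)^n$ otherwise. Let
\begin{equation*}
\chi_r(x)=P\Big(\frac{\sin\beta x}{2\beta}\Big)\sinc(\beta x).
\end{equation*}
Its frequencies are at most $n\beta=r/\sqrt d$. For $|x|\le2$, the argument of $P$ has absolute value between $|x|/4$ and $1$, which gives the decay. On all of $\R$ the first factor is bounded by $\beta^{-n}$, so $\|\chi_r\|_{L^2}^2\le\pi\beta^{-2n-1}$. Hence
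\begin{equation*}
r^d\|\psi_r\|_{L^2}^2\le Cn^d\beta^{-2nd}\le C(2/\beta)^{2nd}\le C(M/r)^M,
\end{equation*}
which implies~\eqref{eq:norm}.

By Parseval's theorem and~\eqref{eq:norm}, $\psi_r(\x)=\int a_re^{i\om^T\x}u_r\,d\om$ with $\int|a_r|^2u_r\,d\om\le C\lambda_r^{-2}$. Define
\begin{equation*}
\psi=\Lambda^{-1}\int\lambda_r^2\psi_r\,\mu(dr).
\end{equation*}
As an average of the $\psi_r$, it satisfies $\psi(\mathbf 0)=1$ and~\eqref{eq:decay}. Its weight function $a$ is given by $ap=\Lambda^{-1}\int\lambda_r^2a_ru_r\,\mu(dr)$. The Cauchy--Schwarz inequality yields $|a|^2p\le\Lambda^{-2}\int\lambda_r^4|a_r|^2u_r\,\mu(dr)$. Therefore $\int|a|^2p\,d\om\le C/\Lambda\le C/\tau(M)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\psi_1,\dots,\psi_K$ be the translates of $\psi$ to the $K=m^d$ points of $\{1/m,2/m,\dots,1\}^d$. By~\eqref{eq:decay}, $\sum_j\psi_j^2\le C_3$ on $\X$, with $C_3$ depending only on $d$. Choose $m_0$ with $m_0^d\ge16C_3$, and let $m\ge m_0$. Put
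\begin{equation*}
h=c\min\Big\{\sqrt{m^d/N},\ \tau(6dm)\Big\},
\end{equation*}
with $c$ so small that $-h\psi_j\in\F_p$ and $C_3h^2N/K\le1/4$.

Fix an algorithm. Let $P_j$ be the law of its run on $-h\psi_j$, and $P_0$ the law on the zero function. By the chain rule for relative entropy,
\begin{equation*}
\frac1K\sum_j\mathrm{KL}(P_0\|P_j)=\frac{h^2}{2K}\,\E_0\sum_{n}\sum_j\psi_j(\x_n)^2\le\frac18.
\end{equation*}
Let $A_j$ be the event that $\psi_j(\hat\x)\ge1/2$. At most $4C_3$ of these events can occur together. The inequalities of Pinsker and Jensen give
\begin{equation*}
\frac1K\sum_jP_j(A_j)\le\frac{4C_3}K+\frac14\le\frac12.
\end{equation*}
Outside $A_j$, the value of $-h\psi_j$ at $\hat\x$ exceeds its minimum by at least $h/2$. For some $j$, the error is therefore at least $h/4$.

Let $N\ge N_0(p)=m_0^d/\tau(6dm_0)^2$, and take the largest $m\ge m_0$ with $\sqrt{m^d/N}\le\tau(6dm)$. Then $h=c\sqrt{m^d/N}$. By the maximality of $m$,
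\begin{equation*}
\varepsilon_N(p)\le\sqrt{\frac{(6d(m+1))^d}N}+\tau\big(6d(m+1)\big)\le C\sqrt{\frac{m^d}N}.
\end{equation*}
This proves the bound on the error. An algorithm with regret $R$ has error $R/N$ if it returns one of its measurement points uniformly at random, which proves the bound on the regret.
\end{proof}

\end{document}
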